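# Random order greedy on 4 parts and beyond

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a monotone submodular function with $f(\emptyset)=0$, on a ground set partitioned into parts $P_1,\dots,P_r$. We want to choose one element from each part so as to maximize $f$. Write $f(x|A)=f(A\cup\{x\})-f(A)$. *Random order greedy* is the following algorithm:

1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,r\}$, and start with $A=\emptyset$.
2. For $i=\pi(1),\dots,\pi(r)$, add to $A$ an element $x\in P_i$ maximizing $f(x|A)$.
3. Output $A$.

As in [Fil18], ties may be broken by any rule that ignores the order of the parts still to come.

**Definition 1.1.** Let $\rho(r)$ be the infimum of $\mathbb{E}[f(A)]/\mathrm{OPT}$ over all instances with $r$ parts and optimal value $\mathrm{OPT}>0$, and over all such tie-breaking rules.

Adding a part with one worthless element changes nothing, so $\rho(r+1)\le\rho(r)$.

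Greedy achieves ratio $1/2$ in every order [FNW78], while the continuous greedy algorithm achieves $1-1/e$ offline [CCPV11]. Korula, Mirrokni and Zadimoghaddam [KMZ18] showed that a random order improves on $1/2$ in the special case of submodular welfare. Buchbinder, Feldman, Filmus and Garg [BFFG20] proved that $\rho(r)\ge 0.5096$ for every $r$. For few parts, Filmus [Fil18] proved
$$\rho(2)=\frac23,\qquad \rho(3)=\frac7{12},\qquad \frac{103}{180}\le\rho(4)\le\frac{19}{33}.$$
The bound $19/33\approx0.5758$ also appears in [BFFG20]. Filmus stated without proof that $\rho(4)\le 207/361\approx 0.5734$, and conjectured that coverage functions are the worst case for every $r$. We know of no published upper bound below $207/361$ for any $r$.

We determine $\rho(4)$, locate $\rho(5)$ in an interval of length less than $0.008$, and give a much smaller upper bound for large $r$.

**Theorem 1.2.**

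(a) $\rho(4)=103/180$.

(b) $199/360\le\rho(5)\le 14/25$.

(c) $\rho(r)<0.533$ *for all sufficiently large* $r$.

All three upper bounds come from weighted coverage functions. In particular, Filmus's conjecture holds for four parts. The lower bound in (a) is due to Filmus, and we include its short proof. Together with [BFFG20], part (c) places $\lim_{r\to\infty}\rho(r)$ between $0.5096$ and $0.533$. We do not determine this limit, or the exact value of $\rho(5)$.

## 2 An upper bound method

Following [Fil18], our instances contain an optimal set for each part, and a designated greedy set for each possible history.

A *word* is a sequence of distinct letters from $\{1,\dots,r\}$. We write $|u|$ for the length of $u$, and $j\notin u$ if $j$ does not occur in $u$. The *color* of a nonempty word is its last letter.

Consider a finite universe of *points* with nonnegative weights $w$, partitioned into $O_1,\dots,O_r$. Suppose we are also given a set of points $S_v$ for every word $v$ with $1\le|v|\le r-1$. Let $C_u$ be the union of $S_v$ over all nonempty prefixes $v$ of $u$, including $u$ itself.

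**Definition 2.1.** Such a system is a *scheme with profile* $g_0\ge\dots\ge g_{r-1}$ if the following hold for every word $u$ and every $j\notin u$:

- **(S1)** If $|u|\le r-2$, then $S_{uj}$ is disjoint from $C_u$ and has weight $g_{|u|}$.
- **(S2)** $w(O_j\setminus C_u)=g_{|u|}$.
- **(S3)** $w(S_v\setminus C_u)\le g_{|u|}$ for every word $v$ of color $j$ with $|v|\le|u|$.

**Lemma 2.2.** *If there is a scheme with profile $g$, where $g_0>0$, then*
$$\rho(r)\le\frac{g_0+\dots+g_{r-1}}{rg_0}.$$

*Proof.* Let $P_j$ consist of $O_j$ and all $S_v$ with $v$ of color $j$, where sets with different names count as different elements. Let $f$ be the covered weight. The sets $O_1,\dots,O_r$ cover the universe, so $\mathrm{OPT}=rg_0$ by (S2).

Suppose that the parts in $u$ have arrived, the covered set is $C_u$, and $P_j$ arrives next. By (S2) and (S3), the marginals of $O_j$ and of the sets $S_v\in P_j$ with $|v|\le|u|$ are at most $g_{|u|}$. The remaining sets in $P_j$ have total weight $g_{|v|-1}\le g_{|u|}$. Hence greedy may choose $S_{uj}$, or $O_j$ in the last step, and gain exactly $g_{|u|}$. This rule depends only on $u$ and $j$, and yields $g_0+\dots+g_{r-1}$ in every order. $\square$

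**Remark 2.3.** The bound holds for every tie-breaking rule. For each pair of words, neither a prefix of the other, add to the two corresponding sets a common point of weight $\epsilon$. Then add private points so that the total weight added to $S_v$ is $(K-|v|/r)\epsilon$, for a large constant $K$.

After a history $u$ with $|u|\le r-2$, none of the weight added to $S_{uj}$ is covered. For any other word $v$ of color $j$, either $u$ is a prefix of $v$ and $|v|>|uj|$, or $S_v$ has lost the point it shares with $S_u$. Thus $S_{uj}$ is the unique greedy choice. The ratio changes by $O(\epsilon)$.

The schemes in Sections 4 and 5 are *symmetric*. We specify $S_{1\dots t}$, which is invariant under permutations of the indices fixing $1,\dots,t$, and obtain the other sets by permuting indices. It then suffices to check (S1)–(S3) for $u=1\dots t$ and $j=t+1$.

## 3 A lower bound method

We recall the proof system of [Fil18], in a form that can be combined with further applications of submodularity.

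Fix an instance, a tie-breaking rule, and an optimal solution $o_1,\dots,o_r$ with $o_i\in P_i$. For a nonempty word $v$, let $s_v$ be the element chosen in step $|v|$ when the order begins with $v$. Let $G_t$ be the expected gain in step $t+1$, so that the expected output value is $G_0+\dots+G_{r-1}$.

Regard the $o_i$ and $s_v$ as formal symbols. The symbol $o_i$ has color $i$, and $s_v$ has the color of $v$. Let $A_u$ consist of the symbols $s_v$ for all nonempty prefixes $v$ of $u$. Permutations act on symbols through their indices. For a set $B$ of symbols, put
$$F(B)=\mathbb{E}_\pi[f(\pi B)].$$
The function $F$ is monotone and submodular, and $F(\{o_1,\dots,o_r\})=\mathrm{OPT}$.

**Lemma 3.1.** *If $A_u\subseteq B$ and the color $j$ of a symbol $b$ does not occur in $u$, then $F(b|B)\le G_{|u|}$.*

*Proof.* We have $F(b|B)\le F(b|A_u)\le F(s_{uj}|A_u)=G_{|u|}$. The middle inequality is the greedy rule, averaged over $\pi$. $\square$

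A *line* $u\to b$ consists of a word $u$ and a symbol $b$ whose color does not occur in $u$. Its *cost* is $G_{|u|}$. A *derivation* is a sequence of lines in which, for every line $u\to b$, all symbols of $A_u$ are right-hand sides of earlier lines. We merge lines with the same left-hand side. By Lemma 3.1, the value of $F$ on the set of derived symbols is at most the total cost.

A derivation of all of $o_1,\dots,o_r$ is a *legal proof*. Its *weight* is $(n_0,\dots,n_{r-1})$, where $n_t$ counts the lines with $|u|=t$. It shows that
$$n_0G_0+\dots+n_{r-1}G_{r-1}\ge\mathrm{OPT}.$$

For example, fix $0\le t<r$. Take the lines $1\dots(i-1)\to s_{1\dots i},o_i$ for $i=1,\dots,t$, followed by $1\dots t\to o_{t+1},\dots,o_r$. This *standard proof* has weight $(2,\dots,2,r-t,0,\dots,0)$, with $t$ initial twos.

## 4 Four parts

Here we prove Theorem 1.2(a).

### 4.1 Upper bound

The set $O_i$ consists of the following ten points, of total weight 90:

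| point | $a_i$ | $b_i$ | $c_{ij}$ (each $j\ne i$) | $d_i$ | $e_i$ | $x_i$ | $y_i$ | $z_i$ |
|---|---|---|---|---|---|---|---|---|
| weight | 21 | 2 | 7 | 8 | 3 | 7 | 7 | 21 |

The greedy sets are generated by
$$\begin{aligned}
S_1&=\{a_i,b_i,c_{i1}: i=2,3,4\},\\
S_{12}&=\{b_1,\ d_2,\ c_{32},c_{34},d_3,e_3,\ c_{42},c_{43},d_4,e_4\},\\
S_{123}&=\{c_{14},c_{24},x_3,x_4,y_4\}.
\end{aligned}$$

We claim that this is a scheme with profile $(90,60,35,21)$. The three displayed sets are disjoint and have weights $90,60,35$, which gives (S1). For (S2), we have $w(O_2\setminus C_1)=90-30=60$. The later values $35$ and $21$ can be read from the list of uncovered points:

| | outside $C_{12}$ | outside $C_{123}$ |
|---|---|---|
| $O_1$ | $a_1,c_{12},c_{13},c_{14},d_1,e_1,x_1,y_1,z_1$ | $a_1,c_{12},c_{13},d_1,e_1,x_1,y_1,z_1$ |
| $O_2$ | $c_{23},c_{24},e_2,x_2,y_2,z_2$ | $c_{23},e_2,x_2,y_2,z_2$ |
| $O_3$ | $x_3,y_3,z_3$ | $y_3,z_3$ |
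| $O_4$ | $x_4,y_4,z_4$ | $z_4$ |

The next table contains every case of (S3).

| $u$ | $v$ | $S_v\setminus C_u$ | weight | allowed |
|---|---|---|---|---|
| 1 | 2 | $a_1,b_1,c_{12},c_{32},c_{42}$ | 44 | 60 |
| 12 | 3 | $a_1,c_{13},c_{23}$ | 35 | 35 |
| 12 | 13 | $c_{23},c_{24},e_2$ | 17 | 35 |
| 12 | 23 | $c_{13},c_{14},d_1,e_1$ | 25 | 35 |
| 12 | 43 | $c_{12},c_{13},d_1,e_1,c_{23},e_2$ | 35 | 35 |
| 123 | 4 | $a_1$ | 21 | 21 |
| 123 | 14 | $c_{23},e_2$ | 10 | 21 |
| 123 | 24 | $c_{13},d_1,e_1$ | 18 | 21 |
| 123 | 34 | $c_{12},d_1,e_1,e_2$ | 21 | 21 |
| 123 | 124, 214 | $c_{13},c_{23},y_3$ | 21 | 21 |
| 123 | 134, 314 | $c_{12},x_2,y_2$ | 21 | 21 |
| 123 | 234, 324 | $x_1,y_1$ | 14 | 21 |

Lemma 2.2 now gives
$$\rho(4)\le\frac{90+60+35+21}{360}=\frac{103}{180}.$$

### 4.2 Lower bound

This argument is from [Fil18]. Two standard proofs have weights $(4,0,0,0)$ and $(2,3,0,0)$. Two more legal proofs begin with $\emptyset\to s_1$ and $1\to s_{12}$. The first, of weight $(1,1,6,0)$, continues
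$$12\to s_3,s_{34},o_3,o_4;\qquad 34\to o_1,o_2.$$
The second, of weight $(1,1,3,5)$, continues
$$12\to s_{123};\qquad 123\to s_{124},s_{34},o_4;\qquad 124\to s_3,o_3;\qquad 34\to o_1,o_2.$$
Adding the four inequalities with multipliers $11,44,12,36$ gives $180(G_0+G_1+G_2+G_3)\ge103\,\mathrm{OPT}$.

## 5 Five parts

Here we prove Theorem 1.2(b).

### 5.1 Upper bound

Now $O_i$ has total weight 200:

| point | $a_i$ | $b_{ij}$ (each $j\ne i$) | $c_{ij}$ (each $j\ne i$) | $d_i$ | $p_i$ | $q_i$ | $x_i$ | $y_i$ | $z_i$ |
|---|---|---|---|---|---|---|---|---|---|
| weight | 6 | 11 | 11 | 6 | 7 | 5 | 22 | 22 | 44 |

For $j\neq i$, define
$$X_{ij}=\{a_i,b_{ij}\}\cup\{c_{ik}:k\ne i,j\},\qquad Y_{ij}=\{c_{ij},d_i\}\cup\{b_{ik}:k\ne i,j\},$$
and let $Z_i=\{p_i,q_i,x_i\}$. The sets $X_{ij}$ and $Y_{ij}$ have weight 50 each, and partition the points of types $a,b,c,d$ in $O_i$. The set $Z_i$ has weight 34. For distinct $i,j,k$, the difference $X_{ij}\setminus X_{ik}=\{b_{ij},c_{ik}\}$ has weight 22.

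The greedy sets are generated by
$$\begin{aligned}
S_1&=X_{21}\cup X_{31}\cup X_{41}\cup X_{51},\\
S_{12}&=Y_{31}\cup Y_{41}\cup Y_{51},\\
S_{123}&=Z_4\cup Z_5\cup\{a_1,d_1,d_2,p_1,p_2\},\\
S_{1234}&=\{b_{15},b_{25},q_1,q_2,p_3,q_3,y_5\}.
\end{aligned}$$

We claim that this is a scheme with profile $(200,150,100,66,44)$. The four sets are disjoint and have weights $200,150,100,66$. They cover weight $50,50,34,22$, respectively, in each $O_j$ whose part has not yet arrived. This gives (S1) and (S2). We check (S3) one history at a time.

**History $u=1$.** The uncovered weight of $S_2$ is $50+3\cdot22\le150$.

**History $u=12$.** From now on, all points of types $a,b,c,d$ in $O_3,O_4,O_5$ are covered. A set $S_v$ with $|v|\le2$ contains only points of these types, and has weight at most 50 in each of $O_1,O_2$. Its uncovered weight is therefore at most 100.

**History $u=123$.** From now on, all $a_i$ and $d_i$ are covered, as are all $p_i$ with $i\neq 3$.

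- The set $S_4$ has uncovered weight 44 in $O_1$ and 22 in $O_2$, for a total of 66.
- For $k\in\{3,5\}$, the uncovered points of $S_{k4}$ are those of $Y_{1k}\setminus\{d_1\}$ and the two points $b_{2l}$ with $l\notin\{1,2,k\}$. Their weight is 66.
- For $k\in\{1,2\}$, the set $S_{k4}$ meets only one of $O_1,O_2$, and its uncovered weight is at most 44.
- The uncovered points of $S_{kl4}$ lie among $p_3$ and two pairs $\{q_i,x_i\}$. Their weight is at most 61.

**History $u=1234$.** The set $C_{123}$ is invariant under exchanging 4 and 5, so the preceding bounds also hold for color 5. All $p_i$ and $q_i$ are now covered.

- Each of $S_5,S_{35},S_{45}$ contains the newly covered points $b_{15},b_{25}$. Its uncovered weight drops from 66 to 44.
- The sets $S_{15},S_{25}$ already had uncovered weight at most 44.
- In $S_{kl5}$, only its two points of type $x$ can be uncovered. They weigh 44.
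- In $S_{klm5}$, only its two points of type $b$ and its point of type $y$ can be uncovered. They weigh 44.

Lemma 2.2 gives $\rho(5)\le560/1000=14/25$.

### 5.2 Lower bound

We use the standard proofs of weights $(5,0,0,0,0)$, $(2,4,0,0,0)$ and $(2,2,3,0,0)$. We also use the following legal proof, of weight $(1,1,1,3,9)$:
$$\begin{aligned}
\emptyset&\to s_1\\
1&\to s_{12}\\
12&\to s_{123}\\
123&\to s_{1234}\\
1234&\to s_{1235},s_{1245},s_{345},o_5\\
1235&\to s_{124},s_{34},o_4\\
1245&\to s_3,o_3\\
345&\to o_1,o_2
\end{aligned}$$

The last ingredient combines three derivations, none of which reaches the whole optimal solution. The idea of averaging over subsets of an auxiliary solution comes from [BFFG20]. Here it takes the form of Han's inequality [Han78].

**Lemma 5.1.** *For $r=5$, we have $4G_0+4G_1+6G_2+16G_3\ge3\,\mathrm{OPT}$.*

*Proof.* Let $Q=\{s_1,s_{12},o_3,o_4,o_5\}$. Put $b_3=s_3$, $b_4=s_{34}$, $b_5=s_{345}$, and $R=Q\cup\{b_3,b_4,b_5\}$. Adding $o_1,o_2$ to $Q$ and to $R$ by means of Lemma 3.1 shows that
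$$F(Q)\ge\mathrm{OPT}-G_0-G_1,\qquad F(R)\ge\mathrm{OPT}-2G_3.$$

For $\{k,l,m\}=\{3,4,5\}$, the derivation
$$\emptyset\to s_1;\qquad 1\to s_{12};\qquad 12\to s_{12k},o_k;\qquad 12k\to o_l,o_m,b_l,b_m$$
shows that $F(R\setminus\{b_k\})\le G_0+G_1+2G_2+4G_3$.

By submodularity, $\sum_{k=3}^5\bigl(F(R)-F(R\setminus\{b_k\})\bigr)\le F(R)-F(Q)$. Consequently,
$$3\,\mathrm{OPT}-G_0-G_1-4G_3\le F(Q)+2F(R)\le\sum_{k=3}^5F(R\setminus\{b_k\})\le3(G_0+G_1+2G_2+4G_3).$$
Rearranging proves the lemma. $\square$

The five inequalities combine according to the identity
$$32(5,0,0,0,0)+80(2,4,0,0,0)+230(2,2,3,0,0)+120(1,1,1,3,9)+45(4,4,6,16,0)=1080(1,1,1,1,1).$$
Therefore
$$\rho(5)\ge\frac{32+80+230+120+3\cdot45}{1080}=\frac{199}{360}.$$

## 6 Many parts

Here we prove Theorem 1.2(c).

The main obstacle is (S3). A set chosen early in one order must have little uncovered weight late in every other order, including the reverse one. We arrange this by making the time at which a point is covered independent on different branches of the tree of words. The late steps then reduce the uncovered weight of all early sets at once.

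### 6.1 A family of schemes

**Lemma 6.1.** *Let $1\le m\le r-2$. Let $g_0\ge\dots\ge g_{r-1}\ge0$ satisfy $g_t=r-1-t$ for $t\le m$. Define*
$$U=\frac{m(m+1)}2,\qquad \omega_t=g_t-(r-1-t)(g_t-g_{t+1}),\qquad \Omega_t=\sum_{c=m}^{t-1}\omega_c.$$
*There is a scheme with profile $g$ provided that:*

(i) $(r-1-t)(g_t-g_{t+1})\le g_{r-1}$ *for* $m\le t\le r-2$;

(ii) $\Omega_t+mg_t\ge U$ *for* $m\le t\le r-1$;

(iii) $\Omega_{r-1}\le U$.

*Proof.* By (i), $\omega_t\ge0$ for $m\le t\le r-2$. Put $\lambda_t=\omega_t/U$ in this range, and $\lambda_{r-1}=1-\Omega_{r-1}/U$. By (iii), the numbers $\lambda_m,\dots,\lambda_{r-1}$ form a probability distribution.

**Random marks.** Mark each word $v$ with $1\le|v|\le m$ independently, with probability $1/(m-|v|+1)$. A marking $M$ *stops at* $v$ if $v$ is marked and no shorter prefix of $v$ is marked. Let $0\le p\le k\le m$ and $p<m$. Along a fixed word, the probability that the prefixes of lengths $p+1,\dots,k$ are all unmarked is
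$$\prod_{l=p+1}^k\frac{m-l}{m-l+1}=\frac{m-k}{m-p}.\tag{1}$$
In particular, $M$ stops at any given word of length between $1$ and $m$ with probability $1/m$.

**The sets.** For each marking $M$ and each $c\in\{m,\dots,r-1\}$, the set $O_i$ contains a point $x(i,M,c)$ of weight $m\lambda_c\Pr[M]$. For each such $c$ it also contains a point $y(i,c)$ of weight $g_c-g_{c+1}$, where $g_r=0$. Thus $w(O_i)=m+g_m=g_0$.

For $1\le|v|\le m$, define the *early set*
$$S_v=\{x(i,M,c): i\notin v,\ M\text{ stops at }v,\ m\le c\le r-1\}.$$
For $|v|=t+1$ with $m\le t\le r-2$, let $v'$ be the prefix of $v$ of length $m$, and define the *late set*
$$S_v=\{y(i,t):i\notin v\}\ \cup\ \bigl(\{x(i,M,t):\text{all }i,M\}\setminus C_{v'}\bigr).$$

For a word $u$, let $k(u,i)$ be the length of the longest prefix of $u$ that avoids $i$ and has length at most $m$. The early sets along $u$ miss $x(i,M,c)$ exactly when the prefixes of $u$ of lengths $1,\dots,k(u,i)$ are all unmarked. Moreover, if $|u|\ge m$, then $C_u$ contains every point $x(i,M,c)$ with $c<|u|$.

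**Conditions (S1) and (S2).** The sets along any word are disjoint by construction. An early set $S_v$ has weight 1 in each $O_i$ with $i\notin v$, so its total weight is $r-|v|=g_{|v|-1}$.

If $|v'|=m$, then by (1) the $x$-points outside $C_{v'}$ have weight
$$\sum_i\bigl(m-k(v',i)\bigr)=m+(m-1)+\dots+1=U.$$
A late set with $|v|=t+1$ therefore has weight $(r-1-t)(g_t-g_{t+1})+\lambda_tU=g_t$. This proves (S1).

If $P_j$ has not arrived, each early step covers weight 1 in $O_j$, and late step $t+1$ covers only $y(j,t)$. This proves (S2).

**Condition (S3).** Let $t=|u|\ge|v|$, and suppose that the color of $v$ does not occur in $u$.

If $S_v$ is late, then $C_u$ contains all of its $x$-points. By (i), its $y$-points weigh at most $g_{r-1}\le g_t$.

Suppose that $S_v$ is early, and let $p$ be the length of the longest common prefix of $u$ and $v$. Then $p<|v|\le m$, and $k(u,i)\ge p$ for every $i\notin v$. If $M$ stops at $v$, the common prefixes are unmarked. The marks on longer prefixes of $u$ are independent of this event. By (1), for $i\notin v$ the points of $S_v\cap O_i$ missed by the early sets along $u$ have weight
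$$\frac{m-k(u,i)}{m-p}.\tag{2}$$

*Case $t\ge m$.* Each of $p,\dots,m-1$ equals $k(u,i)$ for at most one $i$. The sum of (2) over $i\notin v$ is thus at most $(m-p+1)/2\le U/m$. The late sets along $u$ cover a fraction $\sum_{c=m}^{t-1}\lambda_c=\Omega_t/U$ of this weight. By (ii),
$$w(S_v\setminus C_u)\le\frac{U-\Omega_t}{m}\le g_t.$$

*Case $t<m$.* Each of $p,\dots,t-1$ equals $k(u,i)$ for at most one $i$. The value $t$ occurs for at most $r-1-t$ indices $i\notin v$, since such an index lies outside $u$ and differs from the color of $v$. With $d=t-p$, summing (2) gives
$$w(S_v\setminus C_u)\le\frac{d\left(m-t+\frac{d+1}2\right)+(r-1-t)(m-t)}{m-p}.$$
Condition (ii) at index $m$ says that $(m+1)/2\le r-1-m$. Since $d\le m$, it follows that $m-t+(d+1)/2\le r-1-t$. As $d+(m-t)=m-p$, the displayed bound is at most $r-1-t=g_t$. $\square$

For $r=3$ and $m=1$, the profile $(2,1,1/2)$ satisfies the lemma and recovers the tight bound $7/12$. For $r=11$ and $m=6$, we can take $(g_6,\dots,g_{10})=(4,\,3.4,\,3,\,2.6,\,2.4)$. Then $(\Omega_6,\dots,\Omega_{10})=(0,\,1.6,\,3.8,\,6,\,8.4)$ and $U=21$, which gives $\rho(11)\le 60.4/110<0.55$.

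### 6.2 Upper bound

Let $n$ be large, $r=5n+1$ and $m=3n$. We index the end of the profile by the number of remaining parts, writing $T_k=g_{r-1-k}$. Set $T_{2n}=2n$, as Lemma 6.1 requires, and
$$T_{k-1}=\begin{cases}T_k-n/k&\text{if }n<k\le2n,\\ \max(T_k-9/25,\ n)&\text{if }1\le k\le n.\end{cases}$$

For $n\le k\le2n$ we have $T_k=2n-n\ln(2n/k)+O(1)$. In particular, $T_n=(2-\ln2)n+O(1)$. In the second range, the first $L=\lfloor25(T_n-n)/9\rfloor$ steps decrease $T$ by exactly $9/25$. Here $L=\ell n+O(1)$, where
$$\ell=\tfrac{25}{9}(1-\ln2)=0.85236\ldots<1.$$
After at most one more step the sequence is constant, so $g_{r-1}=T_0=n$.

**Conditions (i) and (iii).** The quantity $k(T_k-T_{k-1})$ equals $n$ in the first range and is at most $9n/25$ in the second. This gives (i). The sum $\Omega_{r-1}$ has $2n$ terms, each at most $2n$. Hence $\Omega_{r-1}\le4n^2\le U$, which is (iii).

**Condition (ii).** In the step from $T_k$ to $T_{k-1}$, the quantity $\Omega_t+mg_t$ changes by
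$$T_k-(k+3n)(T_k-T_{k-1}).$$
In the first range this is at most $2n-n-3n/2<0$. In each of the next $L$ steps it equals $T_n-36n/25<0$. Thus $\Omega_t+mg_t$ decreases until $t^*=m+n+L$. Since $\Omega_t$ never decreases and $g_t\ge n$, for all $m\le t\le r-1$ we have
$$\Omega_t+mg_t\ge\Omega_{t^*}+3n^2.$$

In the first range $\omega_t=T_k-n$. These terms sum to
$$n^2\int_1^2\Bigl(1-\ln\frac2x\Bigr)dx+O(n)=n^2\ln2+O(n).$$
In each of the next $L$ steps, $\omega_t=T_n-9n/25$. Therefore
$$\Omega_{t^*}=\Bigl(\ln2+\ell\bigl(\tfrac{41}{25}-\ln2\bigr)\Bigr)n^2+O(n)=(1.50021\ldots)\,n^2+O(n).$$
Since $U=4.5n^2+O(n)$, condition (ii) holds for all large $n$.

**The ratio.** The first $m$ terms of the profile sum to $10.5n^2+O(n)$. The next $n$ terms sum to $(1+\ln2)n^2+O(n)$. The remaining terms sum to $\bigl(1+\ell(1-\ln2)/2\bigr)n^2+O(n)$. Also, $rg_0=25n^2+O(n)$. By Lemmas 2.2 and 6.1 and the monotonicity of $\rho$,
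$$\lim_{r\to\infty}\rho(r)\le\frac12+\frac{\ln2}{25}+\frac{(1-\ln2)^2}{18}=0.53295\ldots<0.533.$$
This completes the proof of Theorem 1.2.

## 7 Methodology

No computer search is involved in the constructions. This section only explains where they come from.

For four parts, an instance of ratio $103/180$ must make all four inequalities of Section 4.2 tight. With $\mathrm{OPT}=360$, this forces the gains $(90,60,35,21)$. Every line of the four legal proofs must then be tight as well, which prescribes many intersections. For example, $S_{123}$ has weight 35, but must cover weight 14 in each of $O_4$, $S_4$ and $S_{34}$. The points $x_4,y_4$ serve the first purpose, and $c_{14},c_{24}$ serve the other two together. This is the reason for using points with two indices, whereas the symmetric examples of [Fil18] use only one. The points $b_{15},b_{25}$ play the same role for five parts.

For many parts, we separate the weight covered in optimal sets of parts still to come from the weight covered in those of parts already seen. A similar distinction underlies the analysis of [KMZ18]. In Lemma 6.1 the second kind of weight is $\omega_t$, and summation by parts gives
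$$2(g_0+\dots+g_{r-1})=\mathrm{OPT}+\Omega_{r-1}+g_{r-1}.$$
The excess over $1/2$ therefore comes entirely from the steps after the first $m$. The profile of Section 6.2 first falls as fast as (i) permits, and then about as fast as (ii) permits. We do not claim that it is optimal.
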